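\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1:} }{\ \rule{0.5em}{0.5em}\par\bigskip}
\newcommand{\axiom}[1]{\par\bigskip\noindent\textbf{#1}:}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{Geometric sharing in branching hierarchies when individual needs may exceed revenues}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents placed on a rooted tree generate revenues (or losses) and have needs, which are affordable in the aggregate but not necessarily one by one. We characterize a family of anonymous rules, with parameters $0\le\mu\le\lambda<1$, by needs lower bound, lowest rank consistency, highest rank splitting neutrality, a sign-restricted additivity axiom for two agents, and a positivity requirement on a single problem. On linear hierarchies, the first four axioms characterize the family with $(\lambda,\mu)\in[0,1]^2$. The rules with $\mu=0$ extend the need-adjusted geometric rules, which Arribillaga, Moreno-Ternero and Neme (2026) characterized for linear hierarchies of self-sufficient agents.
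\end{abstract}

\noindent\textbf{JEL numbers}: C71, D63, L24.

\noindent\textbf{Keywords}: Hierarchies, Needs, Geometric rules, Consistency, Trees.

\newpage

\section{Introduction}

Few organizations consist only of units that pay for themselves. A firm finances its research department with the margins of its sales force, and the two usually sit in different branches of the organization chart. A rule for sharing the proceeds of such a venture has two tasks. It must reward production and rank, and it must decide who pays for the agents whose needs exceed their revenues. This paper studies how geometric sharing, in which each agent keeps a fraction of what reaches her and passes the rest to her boss, can perform both.

Geometric rules were characterized by Hougaard et al.\ (2017), whose model has no needs but allows for trees and joint ownership.\footnote{Ju et al.\ (2018) also study revenue sharing on trees, with a focus on reallocation of revenues within coalitions.} Arribillaga et al.\ (2026) add needs to linear hierarchies. Their main theorem characterizes the \textit{need-adjusted geometric rules} by \textit{needs lower bound}, \textit{lowest rank consistency}, \textit{highest rank independence}, \textit{highest rank splitting neutrality} and \textit{bilateral linearity}. It assumes that each agent's revenue covers her own need. Without that assumption, they find that the lower bound and independence leave only the rule that hands the entire surplus to the top. They then weaken the lower bound, so that needs are guaranteed only when nobody requires help.

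We extend their theorem to all trees and all needs that are affordable in the aggregate, and we keep the lower bound in full. We dispense with independence, and we replace bilateral linearity by additivity across two-agent problems in which nobody switches between surplus and deficit. Revenues may be negative, so that a departing agent can leave a debt to her boss. On linear hierarchies, the resulting four axioms characterize a family with parameters $(\lambda,\mu)\in[0,1]^2$. Here $\lambda$ is a subordinate's share of her own surplus and $\mu$ is her share of the surplus of her boss. On trees, we also ask that the boss receive something in one canonical problem, and we obtain exactly the rules with $0\le\mu\le\lambda<1$. This is our main result (Theorem~\ref{main}). The inequality $\mu\le\lambda$ is forced by branching, although no monotonicity axiom is imposed.

The rules with $\mu=0$ are the need-adjusted geometric rules when the hierarchy is linear and all agents are self-sufficient. On that domain we recover the theorem of Arribillaga et al.\ (2026), with independence reduced to a condition on one problem. In general, these rules add a cap to geometric sharing. For instance, with $\lambda=\frac12$ an agent receives her need plus half of any surplus that reaches her, but the latter amount may not exceed what her superiors jointly receive above their needs.

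Behind the characterization is a result that does not use additivity (Theorem~\ref{ext}). Every two-agent rule that covers needs and is monotone extends to all trees in exactly one way that covers needs and is consistent and splitting neutral. Under a regularity condition, monotonicity is also necessary. We further show why the positivity requirement is there: without it, every anonymous and consistent rule for claims problems can be used to finance a deficit (Theorem~\ref{claims}).

Our arguments draw on the literature on river sharing and rationing. Ansink and Weikard (2012) solve linear river problems with claims through a sequence of two-agent problems, and the linear case of Theorem~\ref{ext} adapts their idea. On a tree, the two-agent problems must be solved simultaneously, and an extension may fail to exist. Whether a two-agent rule has a consistent extension is a classical question in rationing (e.g., Aumann and Maschler, 1985; Dagan and Volij, 1997), and Moulin and Sethuraman (2013) study consistent extensions to bipartite networks.\footnote{Ghosh et al.\ (2013) analyze a system of bilateral bargaining equations on a tree, in a model of trade through intermediaries.} Our necessity proof replicates branches, in the spirit of the argument by which Young (1987) derives monotonicity from consistency. Geometric rules without needs have also been characterized recently for water rights (Mart\'{\i}nez and Moreno-Ternero, 2026) and for intergenerational transfers (Algaba et al., 2026).

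Section 2 sets out the model and the axioms. Section 3 contains the extension theorem, the characterization, and the connection with claims problems. Section 4 treats nonnegative revenues and the independence of the axioms. It also answers the question with which Arribillaga et al.\ (2026) close, by describing the rules that remain on their domain when splitting neutrality is dropped.

\section{The model}

A \textbf{hierarchy} is a rooted tree on a finite set $M\subset\mathbb{N}$ of \textbf{agents}, and we denote it also by $M$. Its root $m$ is the \textbf{top} agent. We write $j\succ i$, and call $j$ a \textbf{superior} of $i$, if $j\neq i$ lies on the path from $i$ to $m$. We write $j\succeq i$ if $j\succ i$ or $j=i$. The nearest superior of $i$ is her \textbf{boss}, and $D(i)$ is the set of agents whose boss is $i$. Agent $i$ is a \textbf{leaf} if $D(i)=\emptyset$. A hierarchy is \textbf{linear} if it has a single leaf, in which case we label its agents $1,\dots,m$ from the bottom up.

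Each agent has a \textbf{revenue} $r_i\in\R$ and a \textbf{need} $z_i\in\R_+$. Her \textbf{surplus} is $s_i=r_i-z_i$. A \textbf{problem} is a triplet $(M,r,z)$ whose total surplus $\sigma=\sum_{i\in M}s_i$ is nonnegative. Let $\T$ be the set of all problems, $\Lin$ the set of problems with a linear hierarchy, and $\Z$ the set of problems in $\Lin$ with $r\ge z$. The main theorem of Arribillaga et al.\ (2026) concerns $\Z$.

A \textbf{rule} $\phi$ on a domain selects, for each problem in it, a vector $\phi(M,r,z)\in\R^M_+$ whose coordinates add up to $\sum_{i\in M}r_i$. As in that paper, all rules are \textbf{anonymous}: relabeling the agents, together with their positions, revenues and needs, relabels their awards accordingly. We call $y_i=\phi_i(M,r,z)-z_i$ the \textbf{net award} of $i$, so that $\sum_{i\in M}y_i=\sigma$. We write $t^+=\max\{t,0\}$.

The first three axioms are those of Arribillaga et al.\ (2026), stated for trees. Each is required whenever all the problems it mentions belong to the domain of the rule. To begin with, needs must be met. Formally,

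\axiom{Needs Lower Bound} $\phi(M,r,z)\ge z$.
\bigskip

Next, a leaf may take her award and leave the balance of her account to her boss, with no effect on the others. Formally,

\axiom{Lowest Rank Consistency} Let $i$ be a leaf with boss $j$. Let $r'\in\R^{M\setminus\{i\}}$ agree with $r$, except that $r'_j=r_j+r_i-\phi_i(M,r,z)$. Then
\[
\phi(M\setminus\{i\},r',z_{M\setminus\{i\}})=\phi_{M\setminus\{i\}}(M,r,z).
\]

Under needs lower bound, the reduced problem has total surplus $\sigma-y_i\ge0$. Hence reductions never lead out of $\T$ or of $\Lin$.

The third axiom says that nobody else is affected when the top agent divides her position in two. Formally,

\axiom{Highest Rank Splitting Neutrality} Let $M'$ be obtained from $M$ by adding a new top agent $k$ with $D(k)=\{m\}$. Let $r'_m+r'_k=r_m$ and $z'_m+z'_k=z_m$, all other revenues and needs being unchanged. Then
\[
\phi_{M\setminus\{m\}}(M',r',z')=\phi_{M\setminus\{m\}}(M,r,z).
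\]

The remaining axioms concern two-agent problems, for which we omit $M=\{1,2\}$ from the notation. \textit{Bilateral linearity} asks $\phi$ to preserve positive linear combinations of these problems. We only ask it to preserve sums, and only when no agent has a surplus in one problem and a deficit in the other.\footnote{Additivity restricted to cones is familiar from minimum cost spanning tree problems (e.g., Berganti\~nos and Vidal-Puga, 2009).} On $\Z$ the sign condition always holds. Formally,

\axiom{Restricted Bilateral Additivity} If $s_is'_i\ge0$ for $i=1,2$, then
\[
\phi(r+r',z+z')=\phi(r,z)+\phi(r',z').
\]

We refer to these four as the \textbf{basic axioms}. Each of the last two axioms concerns a single problem. One gives an unproductive boss some reward for her rank, and the other gives an unproductive subordinate without needs nothing. Formally,

\axiom{Canonical Positivity} $\phi_2((1,0),(0,0))>0$.

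\axiom{Null Subordinate} $\phi_1((0,1),(0,0))=0$.
\bigskip

\textit{Highest rank independence} asks that the revenue and need of the top agent have no effect on the other awards. It implies null subordinate, as one sees by lowering the revenue of the boss to zero.

\section{The main results}

\subsection{From two agents to many}

A two-agent rule satisfying needs lower bound is the same thing as a function
\[
F(t,v;a,b)\in[0,v],\qquad t\in\R,\quad v,a,b\in\R_+.
\]
It gives the net award of the subordinate when her surplus is $t$, the total surplus is $v$, her need is $a$, and the need of the boss is $b$. We call $F$ a \textbf{bilateral rule}, and we omit $a$ and $b$ when they are held fixed. An \textbf{extension} of $F$ to $\Lin$ or $\T$ is a rule on that domain that agrees with $F$ on two-agent problems and satisfies needs lower bound, lowest rank consistency and highest rank splitting neutrality.

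Given a problem and a vector $y\in\R^M$, let
\[
t_i=s_i+\sum_{j\prec i}(s_j-y_j),\qquad u_i=\sum_{j\succ i}y_j,\qquad v_i=u_i+y_i .
\]
Thus $t_i$ is the surplus that reaches $i$ once everyone below her has been paid, and $v_i$ is what she and her superiors receive above their needs. Let $F_i(t,v)=F(t,v;z_i,\sum_{j\succ i}z_j)$. The following system says that each agent shares according to $F$ with her superiors, taken as a single boss:
\begin{equation}\label{sys}
y\ge0,\qquad \sum_{i\in M}y_i=\sigma,\qquad y_i=F_i(t_i,v_i)\ \text{ for each } i\ne m.
\end{equation}

\begin{lemma}\label{red}
Let $F$ be a bilateral rule and let the domain be $\Lin$ or $\T$. The net awards of any extension of $F$ solve \eqref{sys}. If \eqref{sys} has exactly one solution for each problem, then these solutions define an extension of $F$.
\end{lemma}

\begin{proof}
Let $y$ be the net awards of an extension, and fix $i\neq m$. As long as there are agents off the path from $i$ to $m$, one of them is a leaf. Remove them one at a time. By \textit{lowest rank consistency}, the remaining net awards do not change. We reach a linear problem in which $i$ is at the bottom with surplus $t_i$, and in which the total surplus is $v_i$. Now merge the two highest agents repeatedly, until $i$ has a single superior. By \textit{highest rank splitting neutrality}, the award of $i$ does not change. Hence $y_i=F_i(t_i,v_i)$.

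Suppose next that solutions exist and are unique. They define an anonymous rule that satisfies \textit{needs lower bound} and agrees with $F$ for two agents. When a leaf departs with her award, $t_i$, $v_i$ and $F_i$ are unchanged for each remaining $i\neq m$. So the restriction of $y$ solves the reduced system, and uniqueness gives \textit{lowest rank consistency}. Finally, let $y'$ solve the system after $m$ splits into $m$ and $k$. Assigning $y'_m+y'_k$ to $m$ in the original problem leaves $t_i$, $v_i$ and $F_i$ unchanged for all other agents. Uniqueness then gives \textit{highest rank splitting neutrality}.
\end{proof}

We say that $F$ is \textbf{monotone} if, for all arguments and all $h>0$,
\begin{align}
0&\le F(t,v+h)-F(t,v)<h,\label{m1}\\
0&\le F(t+h,v)-F(t,v)\le h.\label{m2}
\end{align}
By \eqref{m1}, more revenue for the boss benefits her and does not hurt the subordinate. By \eqref{m2}, moving revenue from the boss to the subordinate does not hurt the latter, and benefits her by at most the amount moved.

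We say that $F$ is \textbf{regular} if there is $\varepsilon>0$ such that, for all arguments and all $h>0$, the increments
\[
F(t,v+h)-F(t,v)\quad\text{and}\quad F(t+h,v+h)-F(t,v)
\]
lie in $[0,(1-\varepsilon)h]$, and the first is at least $\varepsilon h$ when $t=a=0$. In words, nobody loses when either revenue grows, and the boss obtains at least a fixed fraction of the growth. A subordinate with neither revenue nor need also obtains at least a fixed fraction of any growth in the revenue of the boss.

\begin{theorem}\label{ext}
Let $F$ be a bilateral rule.
\begin{enumerate}[(i)]
\item $F$ has exactly one extension to $\Lin$.
\item If $F$ is monotone, then it has exactly one extension to $\T$.
\item If $F$ is regular and not monotone, then it has no extension to $\T$.
\end{enumerate}
In (i) and (ii), the net awards are the unique solution of \eqref{sys}.
\end{theorem}

\begin{proof}[Proof of (i)]
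In a linear hierarchy, a solution must have $v_i=\sigma-\sum_{j<i}y_j$. So $t_i$ and $v_i$ depend only on $y_1,\dots,y_{i-1}$, and \eqref{sys} determines $y_1,\dots,y_{m-1}$ recursively. The recursion is well defined, because $v_1=\sigma\ge0$, and $0\le y_i\le v_i$ gives $v_{i+1}\ge0$. Setting $y_m=v_m$ completes the unique solution, and Lemma~\ref{red} applies.
\end{proof}

\begin{proof}[Proof of (ii)]
By Lemma~\ref{red}, it suffices to show that \eqref{sys} has exactly one solution. Let $N=M\setminus\{m\}$, which we may assume to be nonempty.

\medskip\noindent\textbf{Existence.} By \eqref{m1} and \eqref{m2}, each $F_i$ is continuous. No $t_i$ involves $y_m$. Hence
\[
\Phi_i(y)=F_i\Big(t_i,\big(\sigma-\textstyle\sum_{j\in N:\,j\not\succeq i}y_j\big)^+\Big),\qquad i\in N,
\]
defines a continuous map of $[0,\sigma]^N$ into itself. By Brouwer's theorem, it has a fixed point $y$. We claim that $\sum_{j\in N}y_j\le\sigma$. This is clear if $y=0$. Otherwise, choose $i\in N$ with $y_i>0$ such that $y_j=0$ for all her superiors $j\in N$. Then
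\[
0<y_i\le\big(\sigma-\textstyle\sum_{j\in N\setminus\{i\}}y_j\big)^+,
\]
which proves the claim. Let $y_m=\sigma-\sum_{j\in N}y_j\ge0$. The second argument of $F_i$ in $\Phi_i(y)$ now equals $v_i$, so $y$ solves \eqref{sys}.

\medskip\noindent\textbf{Uniqueness.} Write $B_i=\sum_{j\prec i}y_j$ and $Y_i=y_i+B_i$. We show that, for each $i\in N$ and any two solutions $y$ and $y'$,
\begin{equation}\label{comp}
u_i\le u'_i\quad\Longrightarrow\quad v_i\le v'_i\ \text{ and }\ Y_i\le Y'_i.
\end{equation}
We argue from the leaves upwards, so assume \eqref{comp} for each $j\in D(i)$. For these agents $u_j=v_i$, and $B_i=\sum_{j\in D(i)}Y_j$. Hence $v_i\le v'_i$ implies $B_i\le B'_i$, and $v_i\ge v'_i$ implies $B_i\ge B'_i$. Note also that $t_i+B_i=t'_i+B'_i$.

Let $u_i\le u'_i$. If $v_i>v'_i$, then $t_i\le t'_i$, and \eqref{m2} and \eqref{m1} give
\[
u_i=v_i-F_i(t_i,v_i)\ge v_i-F_i(t'_i,v_i)>v'_i-F_i(t'_i,v'_i)=u'_i,
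\]
a contradiction. Thus $v_i\le v'_i$, and $t_i-t'_i=B'_i-B_i\ge0$. By \eqref{m1} and \eqref{m2},
\[
y'_i\ge F_i(t'_i,v_i)\ge F_i(t_i,v_i)-(t_i-t'_i)=y_i-(B'_i-B_i).
\]
That is, $Y_i\le Y'_i$, which proves \eqref{comp}.

Now take two solutions, with $y_m\le y'_m$. By \eqref{comp}, $Y_j\le Y'_j$ for each $j\in D(m)$. As both solutions add up to $\sigma$, it follows that $y_m=y'_m$. Applying \eqref{comp} in both directions, from the top downwards, we obtain $u_i=u'_i$ and $v_i=v'_i$ for each $i\in N$. Hence $y=y'$.
\end{proof}

\begin{proof}[Proof of (iii)]
Suppose that $\phi$ is an extension of $F$ to $\T$. We construct a problem to which $\phi$ must assign two different allocations.

Regularity implies \eqref{m1}. It also implies
\begin{equation}\label{lip}
|F(t+h,v)-F(t,v)|\le(1-\varepsilon)h,
\end{equation}
because $F(t+h,v+h)$ exceeds each of the two terms by a number in $[0,(1-\varepsilon)h]$. So it is the first inequality in \eqref{m2} that fails. That is, there are needs $a$ and $b$, and numbers $w_1\geq 0$ and $t<t'$, such that $G=F(\cdot,\cdot\,;a,b)$ satisfies $G(t',w_1)<G(t,w_1)$.

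\medskip\noindent\textbf{Step 1: Null leaves.} Call a leaf \textit{null} if her revenue and need are zero. Suppose that her superiors have total need $d$ and total net award $u$. By Lemma~\ref{red}, her net award $e$ solves $e=F(0,u+e;0,d)$. The map $v\mapsto v-F(0,v;0,d)$ vanishes at $0$ and has difference quotients in $[\varepsilon,1-\varepsilon]$, so it is a bijection of $\R_+$. Therefore $e=q_d(u)$, for a function $q_d$ that vanishes at $0$ and has difference quotients in $[\varepsilon,1/\varepsilon]$. Write $q=q_{a+b}$.

\medskip\noindent\textbf{Step 2: Divisions.} For an integer $n\ge1$, let $w_2>w_1$ solve $n(q(w_2)-q(w_1))=t'-t$. Then $w_2-w_1\le(t'-t)/(n\varepsilon)$. Fix $n$ so large that
\begin{equation}\label{gap}
w_2-w_1<G(t,w_1)-G(t',w_1).
\end{equation}
A \textit{division} consists of a manager, with need $a$ and surplus $c=t'+nq(w_1)$, and $n$ null leaves who report to her. The manager reports to a top agent with need $b$. If $v_i=w$ for the manager $i$, then \eqref{sys} shows that the net awards of the manager, the top agent and the whole division are, respectively,
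\[
g(w)=G(c-nq(w),w),\qquad R(w)=w-g(w),\qquad Y(w)=nq(w)+g(w).
\]
These functions are nonnegative and Lipschitz on $\R_+$, and they vanish at $0$. We have $g(w_1)=G(t',w_1)$ and $g(w_2)=G(t,w_2)\ge G(t,w_1)$. So \eqref{gap} gives $R(w_2)<R(w_1)$. Moreover, by \eqref{m1} and \eqref{lip}, for $w'>w$,
\begin{equation}\label{slope}
Y(w')-Y(w)\ge\varepsilon n\,(q(w')-q(w))\ge\varepsilon^2(w'-w).
\end{equation}

\noindent\textbf{Step 3: Replication.} Let $P_k(\sigma)$ be the problem in which $k$ divisions and $\ell$ further null leaves report to a top agent with need $b$, whose revenue is such that the total surplus is $\sigma$. By anonymity, all managers have the same value $v_i=w$ under $\phi$. Adding up the net awards, we get $H_k(w)=\sigma$, where
\[
H_k(w)=R(w)+\ell\,q_b(R(w))+kY(w).
\]
As $R(w_2)<R(w_1)$, we can fix $\ell$ such that $H_1(w_2)<H_1(w_1)$. Since $H_1$ is continuous and $H_1(0)=0\le H_1(w_2)$, there is $w_0\in[0,w_1]$ with $H_1(w_0)=H_1(w_2)$. Since the first two terms of $H_k$ are Lipschitz, \eqref{slope} allows us to fix $k$ such that $H_k$ is strictly increasing.

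Let $w\in\{w_0,w_2\}$. In $P_k(H_k(w))$ the managers must have the value $w$, because $H_k$ is injective. Remove $k-1$ divisions, one leaf at a time. What remains is $P_1(H_1(w))$, and by \textit{lowest rank consistency} its manager still has the value $w$. But this is the same problem for $w=w_0$ and for $w=w_2$, whereas $w_0<w_2$.
\end{proof}

\subsection{Need-covering geometric rules}

Consider the following procedure for two agents. Any deficit is first paid out of the other agent's surplus. The subordinate then obtains a share $\lambda$ of what is left of her own surplus, and a share $\mu$ of what is left of the surplus of her boss. Formally, for $(\lambda,\mu)\in[0,1]^2$,
\[
F^{\lambda,\mu}(t,v)=
\begin{cases}
\mu v&\text{if }t\le0,\\
\lambda t+\mu(v-t)&\text{if }0\le t\le v,\\
\lambda v&\text{if }t\ge v.
\end{cases}
\]
This function is continuous. Its slopes in the directions $(0,1)$ and $(1,1)$ belong to $\{\lambda,\mu\}$, and its slopes in the direction $(1,0)$ are $0$ and $\lambda-\mu$. Hence it is monotone if and only if $\mu\le\lambda<1$, and it is regular whenever $\lambda<1$ and $0<\mu<1$.

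The \textbf{need-covering geometric rule} $\phi^{\lambda,\mu}$ is the extension of $F^{\lambda,\mu}$. By Theorem~\ref{ext}, it is defined on $\Lin$ for all $(\lambda,\mu)\in[0,1]^2$, and on $\T$ for $\mu\le\lambda<1$. For $\mu=0$ and $\lambda<1$, the equation of agent $i$ in \eqref{sys} is $y_i=\lambda\min\{t_i^+,u_i+y_i\}$, or equivalently
\begin{equation}\label{cap}
y_i=\min\Big\{\lambda t_i^+,\ \frac{\lambda}{1-\lambda}\sum_{j\succ i}y_j\Big\}.
\end{equation}
The first term is the geometric share. The second is a cap, through which a deficit in one branch is charged to the others.

\bigskip\noindent\textbf{Example 1:} Take the hierarchy in Figure 1, with $r=(21,3,1,1,5)$ and $z=(1,1,1,10,5)$. Agent 4 has a deficit of $9$, which her only superior cannot cover, and $\sigma=13$. Let $\lambda=\frac12$ and $\mu=0$. The vector $y=(6,1,3,0,3)$ adds up to $13$ and satisfies \eqref{cap}, with the cap binding for agents 1 and 3. The allocation is therefore $(7,2,4,10,8)$.

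\begin{center}
\begin{picture}(215,110)
\put(110,90){\framebox(15,15){5}}\put(130,94){$5,5$}
\put(60,45){\framebox(15,15){3}}\put(80,49){$1,1$}
\put(160,45){\framebox(15,15){4}}\put(180,49){$1,10$}
\put(10,0){\framebox(15,15){1}}\put(30,4){$21,1$}
\put(110,0){\framebox(15,15){2}}\put(130,4){$3,1$}
\put(117.5,90){\line(-5,-3){50}}\put(117.5,90){\line(5,-3){50}}
\put(67.5,45){\line(-5,-3){50}}\put(67.5,45){\line(5,-3){50}}
\end{picture}

\medskip
{\footnotesize\textbf{Figure 1: Revenues and needs in a hierarchy with a deficit.}}
\end{center}

We can now state our main result.

\begin{theorem}\label{main}
Consider the basic axioms: needs lower bound, lowest rank consistency, highest rank splitting neutrality and restricted bilateral additivity.
\begin{enumerate}[(i)]
\item A rule on $\Lin$ satisfies the basic axioms if and only if it is $\phi^{\lambda,\mu}$ for some $(\lambda,\mu)\in[0,1]^2$.
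\item A rule on $\T$ satisfies the basic axioms and canonical positivity if and only if it is $\phi^{\lambda,\mu}$ for some $0\le\mu\le\lambda<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Being an extension, $\phi^{\lambda,\mu}$ satisfies the first three axioms. On the half-plane $s_1+s_2\ge0$, the function $F^{\lambda,\mu}(s_1,s_1+s_2)$ is linear on each of the cones $\{s_1\le0\}$, $\{s\ge0\}$ and $\{s_2\le0\}$. Two vectors with $s_is'_i\ge0$ for $i=1,2$ lie in a common cone, which gives \textit{restricted bilateral additivity}. \textit{Canonical positivity} amounts to $\lambda<1$.

Conversely, let $\phi$ satisfy the basic axioms.

\medskip\noindent\textbf{Step 1: Two agents.} By \textit{needs lower bound}, the net award of agent 1 lies in $[0,s_1+s_2]$. In particular, it vanishes when $s_1+s_2=0$. If $(r,z)$ and $(r',z')$ have the same surpluses, then
\[
(r,z)+(z',z')=(r',z')+(z,z).
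\]
By \textit{restricted bilateral additivity}, agent 1 has the same net award in $(r,z)$ as in $(r',z')$. Denote it by $f(s)$. The functions $h\mapsto f(h,0)$ and $h\mapsto f(0,h)$ are additive on $\R_+$ and take values in $[0,h]$. They are thus nondecreasing, and hence linear. So $f(h,0)=\lambda h$ and $f(0,h)=\mu h$ for some $\lambda,\mu\in[0,1]$. With $v=s_1+s_2$, the same axiom gives
\[
f(s)=
\begin{cases}
f(0,v)+f(s_1,-s_1)=\mu v&\text{if }s_1<0,\\
f(s_1,0)+f(0,s_2)=\lambda s_1+\mu s_2&\text{if }s\ge0,\\
f(v,0)+f(-s_2,s_2)=\lambda v&\text{if }s_2<0.
\end{cases}
\]
Hence $\phi$ is an extension of $F^{\lambda,\mu}$, and statement (i) follows from Theorem~\ref{ext}(i).

For statement (ii), \textit{canonical positivity} gives $\lambda<1$. If $\mu\le\lambda$, then $\phi=\phi^{\lambda,\mu}$ by Theorem~\ref{ext}(ii). If $\lambda<\mu<1$, then $F^{\lambda,\mu}$ is regular and not monotone, contrary to Theorem~\ref{ext}(iii). It remains to exclude $\mu=1$.

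\medskip\noindent\textbf{Step 2: The case $\boldsymbol{\lambda<\mu=1}$.} Let $\delta=1-\lambda\in(0,1]$. By Lemma~\ref{red}, the net awards satisfy
\begin{equation}\label{one}
u_i=\delta\min\{t_i^+,v_i\}\quad\text{for each }i\ne m.
\end{equation}
In this step all needs are zero, and the revenue of the top agent is set so as to yield the stated total surplus. A \textit{team} consists of a manager with revenue $0$, who reports to the top agent, and a worker with revenue $1$, who reports to the manager. By anonymity, all workers $i$ in a given problem have the same value $v_i=w$. By \eqref{one} for a worker, her manager $j$ has $v_j=\delta\min\{1,w\}$, and so $t_j=1-w+v_j$. By \eqref{one} for the manager, the top agent receives
\[
R(w)=\begin{cases}\delta^2w&\text{if }w\le1,\\ \delta(1+\delta-w)^+&\text{if }w\ge1.\end{cases}
\]
Each team receives $Y(w)=w-R(w)$, which is nondecreasing in $w$. Let $\bar w=1+\delta/2$, and note that $Y(\frac12)\le\frac12$ and $Y(\bar w)\ge1$.

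First, take two teams and total surplus $\bar w+Y(\bar w)$. The awards add up to $w+Y(w)$, which is strictly increasing in $w$. So $w=\bar w$, and each worker receives $1-\delta/2$. Remove one worker. Her manager becomes a leaf with revenue $\delta/2$. Call the reduced problem $Q_1$, and its total surplus $\sigma_1$. By \textit{lowest rank consistency}, $w=\bar w$ in $Q_1$. In particular, $\sigma_1\ge\bar w>1$.

Second, let $Q_k$ be obtained from $Q_1$ by using $k$ teams instead of one, with total surplus $\sigma_k=\sigma_1+(k-1)Y(\frac12)$. Choose $k$ such that $\sigma_k<k$. Let $e$ be the award in $Q_k$ of the leaf with revenue $\delta/2$. By \eqref{one},
\[
R(w)=\delta\min\{\delta/2,\,R(w)+e\}\le\delta^2/2.
\]
So either $w\le\frac12$ or $w\ge\bar w$. In the latter case the teams would receive at least $k>\sigma_k$, which is impossible. If $w<\frac12$, then $R(w)<\delta^2/2$, and so $R(w)+e<\delta/2$. The awards would then add up to less than $\frac12+kY(\frac12)<\sigma_k$, which is also impossible. Hence $w=\frac12$. Removing $k-1$ teams now leads to $Q_1$, and \textit{lowest rank consistency} gives $w=\frac12$ in $Q_1$. This contradicts $w=\bar w$.
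\end{proof}

Null subordinate singles out the rules with $\mu=0$, and these are the ones that extend the rules of Arribillaga et al.\ (2026).

\begin{corollary}\label{geo}
A rule on $\Z$, or on $\Lin$, satisfies the basic axioms and null subordinate if and only if it is $\phi^{\lambda,0}$ for some $\lambda\in[0,1]$. A rule on $\T$ satisfies these axioms and canonical positivity if and only if it is $\phi^{\lambda,0}$ for some $\lambda\in[0,1)$. Whenever $r\ge z$, these rules give $y_i=\lambda t_i$ for each $i\neq m$. In particular, on $\Z$ they are the need-adjusted geometric rules.
\end{corollary}

\begin{proof}
On $\Lin$ and $\T$ the characterizations follow from Theorem~\ref{main}, since \textit{null subordinate} says that $\mu=0$.

Let $r\ge z$. Define $y$ from the leaves upwards by $y_i=\lambda t_i$ for $i\neq m$, and $y_m=t_m$. Then $y$ adds up to $\sigma$. The identity $t_j=s_j+\sum_{i\in D(j)}(t_i-y_i)$ shows that $0\le y_i\le t_i$ for all $i$, and that $t_j\ge t_i-y_i$ for $i\in D(j)$. We have $v_m=t_m$. Moreover, if $v_j\ge t_j$ and $i\in D(j)$, then $v_i=y_i+v_j\ge t_i$. Thus $0\le t_i\le v_i$ for all $i$, and $y$ solves \eqref{sys} for $F^{\lambda,0}$.

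Finally, consider $\Z$. The restriction of $\phi^{\lambda,0}$ to $\Z$ inherits the axioms. Conversely, let a rule on $\Z$ satisfy them. The case $s\ge0$ of Step 1 in the proof of Theorem~\ref{main} uses only problems in $\Z$, and gives $y_1=\lambda s_1$ for two agents. Merging the two highest agents does not lead out of $\Z$. So \textit{highest rank splitting neutrality} gives $y_1=\lambda s_1$ for all $m\ge2$. The reduced problem therefore lies in $\Z$, and \textit{lowest rank consistency} determines the other awards by induction on $m$.
\end{proof}

On $\Z$, highest rank independence implies null subordinate, and bilateral linearity implies restricted bilateral additivity. Corollary~\ref{geo} therefore contains Theorem 1 of Arribillaga et al.\ (2026).

Neither of their two stronger axioms can be kept on the larger domains without losing every rule $\phi^{\lambda,0}$ with $\lambda>0$. Highest rank independence would give $\lambda=f(1,0)=f(1,-1)=0$, in line with their Proposition 1. Additivity without the sign condition would give $\lambda=f(1,0)=f(0,1)+f(1,-1)=\mu$. Nor can one simply keep their formula $y_i=\lambda t_i$, as is done in their Proposition 2. For $r=(0,0,4)$, $z=(4,0,0)$ and $\lambda=\frac12$, it yields the awards $(2,-1,3)$. This leaves a need uncovered, and it is not even a nonnegative vector.

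\subsection{What becomes of the no-transfer rule}

Among the need-adjusted geometric rules, canonical positivity excludes only the no-transfer rule, $\lambda=1$. On trees, this rule has many extensions, because it gives no indication of how several branches should share a deficit.

A \textit{claims problem} (O'Neill, 1982) consists of a finite set $N$, claims $c\in\R^N_+$ and an amount $E\in[0,\sum_{i\in N}c_i]$. A \textit{claims rule} $C$ selects a vector between $0$ and $c$ that adds up to $E$. It is \textit{consistent} if removing a claimant together with her award leaves the other awards unchanged. We identify a claims problem with the \textit{star problem} in which the claimants are leaves with revenues $c_i$, their common boss is the top agent and has revenue $E-\sum_{i\in N}c_i$, and all needs are zero.

\begin{theorem}\label{claims}
Let a rule on $\T$ satisfy the basic axioms and null subordinate, but not canonical positivity. Then its awards to the claimants in star problems form an anonymous and consistent claims rule. Conversely, every anonymous and consistent claims rule arises in this way.
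\end{theorem}

\begin{proof}
By Step 1 in the proof of Theorem~\ref{main}, such a rule extends $F^{1,0}$. In a star problem, Lemma~\ref{red} gives $y_i=\min\{c_i,y_i+y_m\}\le c_i$. If $y_m>0$, then $y_i=c_i$ for each claimant, and the awards exceed $E$. So $y_m=0$, and we have an anonymous claims rule. Removing a leaf yields the star problem of the reduced claims problem, so the claims rule is consistent.

Conversely, let $C$ be anonymous and consistent. Given a problem in $\T$, define from the leaves upwards
\[
\tau_i=s_i+\sum_{j\in D(i)}\min\{\tau_j,0\},\qquad c_i=\tau_i^+\qquad(i\neq m).
\]
Group these agents into layers according to their number of superiors, and distribute $\sigma$ starting from the deepest layer. Each layer receives the smaller of its total claim and the amount still available, and divides it by $C$. The top agent receives the rest. Take these amounts as net awards.

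This rule is anonymous, satisfies \textit{needs lower bound}, and agrees with $C$ on star problems. For two agents it gives $y_1=\min\{s_1^+,\sigma\}=F^{1,0}(s_1,\sigma)$. So it satisfies \textit{restricted bilateral additivity} and \textit{null subordinate}, and violates \textit{canonical positivity}. Splitting the top agent only adds a last layer, which gives \textit{highest rank splitting neutrality}.

For \textit{lowest rank consistency}, remove a leaf $i$. Only the claims of her superiors can change. The deeper layers receive what they did before, because either $y_i=0$ or they were paid in full. Let $A$ be the amount that was available to the layer of $i$, and let $K$ be its total claim. This layer now receives
\[
\min\{A-y_i,K-c_i\}=\min\{A,K\}-y_i.
\]
Indeed, $y_i=c_i$ if $A\ge K$. If $A<K$, then $A-y_i$ is what the other members received, which is at most $K-c_i$. As $C$ is consistent, those members keep their awards. The amount passed on to the higher layers is also unchanged. If $y_i<c_i$, that amount is zero, so the claims in those layers are irrelevant. If $y_i=c_i$, then $i$ adds $\min\{\tau_i,0\}$ to the surplus of her boss, so no claim changes. In both cases all remaining awards are preserved.
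\end{proof}

Theorem~\ref{claims} does not classify the rules on $\T$ that violate canonical positivity, and we do not attempt to do so. It shows that any such classification would have to cover all anonymous and consistent claims rules.

\section{Further insights}

\subsection{When revenues cannot be negative}

Let $\T^\star$ and $\Z^\star$ be the sets of problems with $r\ge0$ in $\T$ and $\Lin$, respectively. The latter is the enlarged domain of Arribillaga et al.\ (2026). On these domains, lowest rank consistency is silent when the departing agent leaves her boss with a revenue $-d<0$. We can instead record such a debt as a need: the boss gets revenue zero, and her need rises by $d$. \textbf{Consistency with debts} requires that the net awards of the remaining agents be unchanged in this case too. When no debt arises, it is lowest rank consistency.

\begin{proposition}
With consistency with debts in place of lowest rank consistency, Theorem~\ref{main} and Corollary~\ref{geo} hold with $\Z^\star$ and $\T^\star$ in place of $\Lin$ and $\T$.
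\end{proposition}

\begin{proof}
Recording a debt as a need changes no surplus. The net awards of $\phi^{\lambda,\mu}$ depend only on the hierarchy and the surpluses, so these rules satisfy the axioms.

For the converse, Step 1 in the proof of Theorem~\ref{main} still applies, because any surplus vector $s$ is obtained with $r_i=s_i^+$ and $z_i=(-s_i)^+$. The reductions and mergers in the proof of Lemma~\ref{red} stay in the domain and produce the same surpluses as before. As $F^{\lambda,\mu}$ does not depend on needs, the net awards solve \eqref{sys}. This determines them on $\Z^\star$, and on $\T^\star$ when $\mu\le\lambda<1$.

Finally, each of our two arguments against $\lambda<\mu$ uses only two initial problems and their reductions. Add one large constant to all revenues and needs in those problems. This does not alter \eqref{sys}, and no revenue is then negative at any stage. So the same contradictions arise within $\T^\star$.
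\end{proof}

\subsection{When an axiom is dropped}

No axiom in Theorem~\ref{main}(ii) is redundant. Theorem~\ref{claims} shows this for canonical positivity. Each rule below violates the axiom indicated and satisfies the other four.

\begin{itemize}
\item \textit{Needs lower bound.} Give all the revenue to the top agent.
\item \textit{Lowest rank consistency.} In a linear hierarchy with $m\ge2$, give the bottom agent the net award $F^{1/2,0}(s_1,\sigma)$, and the top agent the rest of $\sigma$. In any other hierarchy, give all of $\sigma$ to the top agent. Consistency fails at $r=(1,0,0)$ and $z=0$.
\item \textit{Restricted bilateral additivity.} Take the extension of the monotone bilateral rule $\min\{t^+/2,3v/4\}$. It agrees with $F^{1/2,0}$ for $0\le t\le v$, but not at $(t,v)=(2,1)$.
\item \textit{Highest rank splitting neutrality.} Use $F_i=F^{1/(d_i+1),0}$ in \eqref{sys}, where $d_i$ is the number of superiors of $i$. Existence and uniqueness in Theorem~\ref{ext}(ii) only require each $F_i$ to be monotone. Removing a leaf changes no $d_i$, so consistency follows as in Lemma~\ref{red}. With zero needs, agent 1 receives $\frac12$ at $r=(1,0)$ and $\frac13$ at $r=(1,0,0)$.
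\end{itemize}

\subsection{When splitting matters}

Arribillaga et al.\ (2026) ask which rules on $\Z$ satisfy all the axioms of their main theorem other than highest rank splitting neutrality. The answer is elementary, and the class is very large.\footnote{Mart\'{\i}nez and Moreno-Ternero (2026, Lemma 1) give a related recursive representation for rivers without needs. Their independence axiom applies to all downstream agents, which rules out option (b) below.}

For a problem in $\Z$ with $m\ge3$, let $\omega=(r_{-m},z_{-m})$ be the data of the agents below the top. A \textit{scheme} $\eta$ assigns to each such $\omega$, for each $m\ge3$, one of the following:
\begin{enumerate}[(a)]
\item a number $\eta(\omega)\in[0,s_1+s_2]$;
\item a vector $\eta(\omega)\in\R_+^{m-1}$ with $\eta_1(\omega)>s_1+s_2$ and $\sum_{i<m}\eta_i(\omega)\le\sum_{i<m}s_i$.
\end{enumerate}
The choices made for different data are unrelated. Given $\lambda\in[0,1]$, define the rule $\psi^{\lambda,\eta}$ recursively. For $m\le2$ it is $\phi^{\lambda,0}$. In case (a), agent 1 gets the net award $\eta(\omega)$, and the others get their awards in the reduced problem, which lies in $\Z$. In case (b), the agents below the top get the net awards $\eta(\omega)$, and the top agent gets the rest.

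\begin{proposition}
A rule on $\Z$ satisfies needs lower bound, lowest rank consistency, highest rank independence and bilateral linearity if and only if it is $\psi^{\lambda,\eta}$ for some $\lambda\in[0,1]$ and some scheme $\eta$.
\end{proposition}

\begin{proof}
For $m\le2$, the rule $\psi^{\lambda,\eta}$ satisfies the four axioms. For $m\ge3$, \textit{needs lower bound} and \textit{highest rank independence} are immediate in case (b). In case (a) they follow by induction, since the data below the top in the reduced problem depend only on $\omega$. \textit{Lowest rank consistency} holds by construction in case (a). It is vacuous in case (b), where the reduced problem is not in $\Z$.

Conversely, let $\phi$ satisfy the axioms. As in the proof of Corollary~\ref{geo}, it agrees with some $\phi^{\lambda,0}$ for two agents. Let $m\ge3$. By \textit{highest rank independence}, the vector $y_{-m}$ of net awards below the top depends only on $\omega$. Taking $r_m=z_m=0$, \textit{needs lower bound} gives $y_{-m}\ge0$ and $\sum_{i<m}y_i\le\sum_{i<m}s_i$. Let $\eta(\omega)=y_1$ if $y_1\le s_1+s_2$, and $\eta(\omega)=y_{-m}$ otherwise. Then $\eta$ is a scheme, and \textit{lowest rank consistency} gives $\phi=\psi^{\lambda,\eta}$ by induction on $m$.
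\end{proof}

The need-adjusted geometric rules correspond to $\eta(\omega)=\lambda s_1$. The need-adjusted serial rule of Arribillaga et al.\ (2026) corresponds to $\lambda=\frac12$ and $\eta(\omega)=s_1/m$.

\end{document}
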